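# Page Faults Determine the Regret of Memory-Constrained Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tradeoff between regret and memory in $K$-armed bandits with an oblivious adversary is characterized for benchmarks that change arms over time. Regard a benchmark sequence of length $T$ as a sequence of requests to a cache, and let $F_c$ be its minimum number of page faults with cache size $c$. A policy is developed that uses $\tilde O(M)$ words of memory and has expected regret $\tilde O\big(\sqrt{T(KF_M+\max_{c\le K}cF_c)}\big)$ against all benchmarks simultaneously. A matching lower bound is established for every fault curve and every memory size, up to logarithmic factors in regret and memory. In particular, polylogarithmic memory suffices for near-optimal shifting regret when the number of switches is unknown.

## I. Introduction

In the multi-armed bandit problem, which goes back to Thompson [1], a player chooses one of $K$ arms in each of $T$ rounds and sees only the reward of that arm. In the adversarial version [2], the rewards follow no statistical model. The player is compared with a benchmark chosen in hindsight: a single arm under *weak regret*, or a sequence of arms with at most $V$ constant segments under *shifting regret*.

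The classic policies keep one statistic per arm. Xu and Zhao [3] initiated the study of policies that cannot afford to do so. With $\Theta(\sqrt K)$ words, their hierarchical policy has shifting regret $\tilde O(T^{3/4}V^{1/4}K^{1/4})$ when $V$ is known and $\tilde O(VT^{3/4}K^{1/4})$ when it is not. They observed that a memory constraint forces the player to decide what to remember, and they asked for the Pareto front between regret and memory.

For weak regret, this front has turned out to be nearly flat: polylogarithmic memory already gives regret $\tilde O(\sqrt{KT})$ [6]. A benchmark with one arm, however, leaves little to remember. In applications such as spectrum access under jamming, good arms become bad and later become good again. A player who remembers them can avoid searching all $K$ arms after each change. We determine how much this is worth.

### A. Main Results

For a benchmark $a=(a_1,\dots,a_T)$, let $F_c(a)$ be the number of faults of the optimal offline paging algorithm that serves the requests $a_1,\dots,a_T$ with a cache of $c$ arms. We call $c\mapsto F_c(a)$ the *fault curve* of $a$, and we set $\Psi(a)=\max_{1\le c\le K}cF_c(a)$. We show that the minimax regret with memory $M$, over all benchmarks whose fault curve lies below that of $a$, is

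$$
\min\Big\{T,\ \sqrt{T\big(\Psi(a)+KF_M(a)\big)}\Big\}, \tag{1}
$$

up to polylogarithmic factors in the regret and in $M$. The term $\Psi(a)$ is paid even with unlimited memory. The term $KF_M(a)$ is the price of forgetting: each page fault costs a new search among all $K$ arms.

The upper bound (Theorem 1) is attained by one policy that knows only $K$, $T$ and $M$. Unlike a paging algorithm, it never sees the requests $a_t$. The lower bound (Theorem 2) holds even for policies that know the fault curve. Three special cases illustrate (1).

1. **Unknown number of switches.** With polylogarithmic memory, the shifting regret is $\tilde O(\sqrt{VKT})$ for all $V$ at once. This order is optimal even with unlimited memory and known $V$.
2. **A memory threshold.** Suppose the $V$ segments use only $n$ distinct arms. With $\tilde O(n)$ words, the regret is $\tilde O(\sqrt{nT(V+K)})$. With at most $n/4-1$ bits, it is $\Omega(\min\{T,\sqrt{VKT}\})$, so the repetition of arms gives no benefit.
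3. **A polynomial tradeoff.** If $F_c(a)=\Theta(Vc^{-\alpha})$ for $c\le K$, with $0<\alpha\le1$, then (1) is of order $\min\{T,\sqrt{VKT}\,M^{-\alpha/2}\}$ for $M\le K$.

### B. Related Work

After [3], the weak regret attainable with polylogarithmic memory was reduced to $\tilde O(KT^{2/3})$ by Braverman et al. [4], to $\tilde O(K^{1/3}T^{2/3})$ by Brukhim et al. [5], and to $\tilde O(\sqrt{KT})$ by Xing et al. [6]. The last result is the closest to ours. It corresponds to a constant benchmark in Theorem 1. Interval regret is also treated in [4], but with two observations per round. Under full information, the memory–regret tradeoff for a fixed benchmark was determined in [7]–[9].

Benchmarks that switch within a small set of arms were studied without memory constraints by Bousquet and Warmuth [10] under full information, and by Zheng et al. [11] for bandits with sparse losses. Adaptation to an unknown number of changes is possible in piecewise stationary stochastic models [12], [13] and impossible at the optimal rate against adaptive adversaries [14]; see also [15]. We claim no priority for the memory-unconstrained versions of cases 1 and 2. The contribution is the characterization (1) and the policy that attains it.

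Several ingredients are borrowed. Multi-level epochs appear in [3]. Charging exploration to a reference learner that runs on a smaller fraction of the rounds is the key step of [6]. Pruned pools of arms come from [8], [9], and [9] stresses that pruning should be insensitive to the insertion of one arm. We also use randomly scheduled tests [12], [13], one-sided sequential tests [16], mergeable summaries [17], and the phase partition of paging theory [18].

## II. Problem Formulation

There are $K\ge2$ arms. An oblivious adversary fixes rewards $r_{i,t}\in[0,1]$ before play begins. In round $t$, the player chooses an arm $\pi_t$ and observes $r_{\pi_t,t}$. The expected regret against a benchmark $a$ is

$$
R(a)=\sum_{t=1}^T r_{a_t,t}-\mathbb E\sum_{t=1}^T r_{\pi_t,t}.
$$

The expected shifting regret is the maximum of $R(a)$ over benchmarks with at most $V$ constant segments.

A policy uses $S$ bits if what it carries between rounds takes at most $2^S$ values. It may read the round number and draw fresh random numbers. We write $\lambda=\lceil\log_2(KT)\rceil$, and a *word* has $O(\lambda)$ bits. The notation $\tilde O$ hides powers of $\lambda$, while $O$ and $\Omega$ hide only absolute constants.

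Formally, $F_c(a)$ is the least number of time intervals, each labeled by an arm, such that every round $t$ lies in an interval labeled $a_t$ and no round lies in more than $c$ intervals. An interval represents one stay of an arm in the cache, so this is the offline paging optimum [19] from an empty cache. By merging, intervals with the same label may be assumed disjoint. The following facts are immediate.

- $F_c(a)$ is nonincreasing in $c$, and $F_1(a)$ is the number of constant segments.
- If $a$ uses $n$ distinct arms, then $F_c(a)\ge n$, with equality for $c\ge n$.
- Renaming arms, repeating an entry in place, or passing to a subsequence does not increase $F_c$.

We write $a'\preceq a$ if $F_c(a')\le F_c(a)$ for every $c$.

## III. Hierarchical Learning with Caching

This section presents the policy, which we call HLC. We first give its layered structure. We then describe how a layer tests an arm and how it chooses the arms to test.

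We assume that $T$ is a power of two, by padding with zero rewards and repeating the last entry of the benchmark. We also assume binary rewards. For this, the player replaces $r_{i,t}$ by $\mathbb I(\xi_t\le r_{i,t})$, with independent uniform $\xi_t$. Given $\xi$, these rewards are oblivious, and averaging over $\xi$ recovers $R(a)$.

A *block* is a dyadic interval, either of rounds or of epochs. The parameters are

$$
\kappa=2^{17}\lambda^4,\qquad w=\frac1{4\kappa\lambda^2},\qquad L=\frac\lambda w,\qquad \Lambda=(32\lambda)^2 .
$$

### A. A General Framework with Multiple Layers

There are layers $k=0,\dots,L$. Before round $t$, layer $k$ proposes an arm $b_{k,t}$. Layer $0$ always proposes arm $1$. Layer $k\ge1$ repeats the proposal $b_{k-1,t}$, except while it is trying out an arm of its own.

Let $(\rho_k)$ be the probability distribution on the layers with $\rho_{k-1}=(1-w)\rho_k$. In each round, the player draws an independent index $k_t\sim\rho$ and plays $b_{k_t,t}$. Layer $k$ uses the reward only when $k_t\in\{k-1,k\}$. Hence no layer is affected by the layers above it.

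### B. Testing an Arm

Fix $k\ge1$, and let $\nu$ be the least power of two with $\nu\ge\lambda/\rho_{k-1}$. If $\nu>T$, the layer is *inactive* and always repeats $b_{k-1,t}$.

An active layer draws, once and uniformly, a power of two $\Delta\in[\nu,T]$. It divides time into $N=T/\Delta$ *epochs*, and each epoch into $m=\Delta/\nu$ *steps* of $\nu$ rounds. Each step is *marked* independently with probability $m^{-1/2}$. Put $u=\sqrt{\nu\Delta}=\nu\sqrt m$ and

$$
d_t(i)=r_{i,t}-r_{b_{k-1,t},t},\qquad
x_t(i)=\frac{r_{i,t}\,\mathbb I(k_t=k)}{\rho_k}-\frac{r_{b_{k-1,t},t}\,\mathbb I(k_t=k-1)}{\rho_{k-1}} .
$$

Given the past, $x_t(i)$ has mean $d_t(i)$. It is observable whenever $b_{k,t}=i$.

In each epoch, the layer tests at most one arm. A *test* of arm $i$ consists of trials, as follows.

- A *trial* starts at the beginning of a marked step, unless one is already running or the test has already scored a hit.
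- During a trial, $b_{k,t}=i$. The *profit* of the trial is the sum of $x_t(i)$ over its rounds.
- At the end of a step, the trial stops if its profit is negative, if its profit is at least $\kappa u$, or if the epoch is over. In the second case, the test scores a *hit*.

### C. Deciding What to Remember

Tests are requested by *scouts*. A scout is identified by the epoch of its birth and is attached to one arm. Several scouts may have the same arm.

Each completed block $J$ of epochs has a table $\mathcal T_J$, which lists scouts with positive integer counts. For a single epoch, the table contains the scout that scored a hit there, with count $1$, and is empty if there was no hit. For a longer block, add the counts in the tables of its two halves and then *prune*: scan the scouts from oldest to youngest, and keep one only if its count is at least $1/M$ times the total count already kept.

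**Algorithm 1: Search routine of a layer.** In epoch $s=1,\dots,N$:

1. Store only the tables of the maximal blocks contained in $[1,s-1]$, and the number $Y_s$ of hits before epoch $s$.
2. Each entry of a stored table $\mathcal T_J$, with count $y$, independently makes its scout request a test with probability $\min\{1,\Lambda y/|J|\}$.
3. Set $g_s=\min\{N,\sqrt{KN}\}+Y_s$. With probability $g_s/(2N)$, a new scout with a uniformly random arm is born and requests a test.
4. If there are requests, test the arm of the oldest requesting scout and credit any hit to that scout.

A hit thus pays for further tests of the same arm on every time scale (step 2) and for a faster search for new arms (step 3). A scout that appears in no stored table is forgotten.

## IV. Memory Complexity and Regret Performance

**Theorem 1.** *For every integer $M\ge1$, HLC uses $O(M\lambda^9)$ words of memory. For every reward sequence and every benchmark $a$, it guarantees*

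$$
R(a)=O\Big(\lambda^{12}\sqrt{T\big(\Psi(a)+KF_M(a)\big)}\Big).
$$

Fix $a$ and write

$$
B=\sqrt{T\big(\Psi(a)+KF_M(a)\big)},\qquad R_k=\sum_{t=1}^T\big(r_{a_t,t}-r_{b_{k,t},t}\big).
$$

The regret decomposes as $R(a)=\sum_k\rho_k\,\mathbb ER_k$. We will show that each layer removes a fraction $w$ of the regret of the layer below it, up to an additive error. The low layers have large errors, but they are rarely played.

We first analyze Algorithm 1 alone. Suppose that the outcome $h(i,s)\in\{0,1\}$ of testing arm $i$ in epoch $s$ is fixed in advance, with $1$ denoting a hit. Consider a nonempty set $\mathcal Z$ of epochs, each labeled by an arm $z(s)$. Let $z$ be the sequence of these labels, and let $n_{\mathcal Z}(J)$ be the number of distinct labels in a block $J$. We call $\mathcal Z$ *admissible* if

$$
|\mathcal Z|\ge2^{11}\lambda^2\sqrt{KNF_M(z)}
\quad\text{and}\quad
2^{\ell/2}\sum_{|J|=2^\ell}n_{\mathcal Z}(J)\le2|\mathcal Z|\ \text{ for all }\ell. \tag{2}
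$$

The second condition says that epochs with the same label are clustered in time.

**Lemma 1.** *Let $P$ and $Y$ be the total numbers of tests and hits of Algorithm 1.*

*(i) $\mathbb EP\le\sqrt{KN}+1025\lambda^3\,\mathbb EY$.*

*(ii) If $\mathcal Z$ is admissible and $h(z(s),s)=1$ for all $s\in\mathcal Z$, then $\mathbb EP\ge|\mathcal Z|/(32\lambda)$.*

*Proof.* See Appendix A. ∎

Next we relate hits to rewards. For an active layer $k$, let $\mathcal H$ consist of the indices $k_1,\dots,k_T$, all random choices of the lower layers, and the epoch length and marks of layer $k$. Then $\mathcal H$ determines every outcome $h(i,s)$, and it is independent of the random numbers used by Algorithm 1 in layer $k$.

**Lemma 2.** *There is an event $\mathcal E$, determined by $\mathcal H$ and of probability $1-O(T^{-2})$, on which the following hold for every arm $i$ and epoch $s$.*

*(i) The trials in a test of $i$ in epoch $s$ have total profit at least $\kappa u\,h(i,s)-54\lambda u$.*

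*(ii) If the sum of $d_t(i)$ over epoch $s$ is at least $2\kappa u$, then $h(i,s)=1$.*

*Proof.* See Appendix B. ∎

Finally, if layer $k-1$ has large regret, then some epoch length yields a large admissible set.

**Lemma 3.** *For an active layer $k$, the proposals of layer $k-1$ determine a power of two $\Delta^*\in[\nu,T]$ and a number $W^*\ge0$ such that*

$$
R_{k-1}\le4\kappa\lambda\sqrt\nu\,\big(W^*+2^{12}\lambda^2B\big). \tag{3}
$$

*If $W^*>0$, there is an admissible set of $W^*/\sqrt{\Delta^*}$ epochs of length $\Delta^*$ such that, for each epoch $s$ in the set, the sum of $d_t(z(s))$ over epoch $s$ is at least $2\kappa\sqrt{\nu\Delta^*}$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 1.* We begin with the memory. In a pruned table, every entry after the first multiplies the running total by at least $1+1/M$, and the total is at most $N$. A table therefore has at most $1+M\log_2N\le M\lambda$ entries. A layer stores at most $\lambda$ tables and $O(1)$ other words, since the profit of a trial is kept as two integer counts. The $L=O(\lambda^7)$ layers use $O(M\lambda^9)$ words in all.

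For the regret, fix an active layer $k$ and let $G$ be the total profit of its trials. Whether a trial runs in round $t$, and on which arm, is decided before $k_t$ is drawn. Hence

$$
\mathbb EG=\mathbb ER_{k-1}-\mathbb ER_k .
$$

On $\mathcal E$, Lemmas 2(i) and 1(i), together with $\kappa\ge108\cdot1025\lambda^4$, give

$$
\begin{aligned}
\mathbb E[G\mid\mathcal H]
&\ge\kappa u\,\mathbb E[Y\mid\mathcal H]-54\lambda u\,\mathbb E[P\mid\mathcal H]\\
&\ge54\lambda u\,\mathbb E[P\mid\mathcal H]-108\lambda u\sqrt{KN}.
\end{aligned}
$$

Here $u\sqrt{KN}=\sqrt{\nu KT}\le\sqrt\nu B$. If $\Delta=\Delta^*$ and $W^*>0$, Lemma 2(ii) allows us to apply Lemma 1(ii) to the set of Lemma 3. Thus, on $\mathcal E$,

$$
\mathbb E[G\mid\mathcal H]\ge\sqrt\nu\,W^*\,\mathbb I(\Delta=\Delta^*)-108\lambda\sqrt\nu B .
$$

We always have $G\ge-T/\rho_{k-1}\ge-T^2$ and $\sqrt\nu\,W^*\le T$, so the complement of $\mathcal E$ contributes an error of $O(1)$. The length $\Delta$ is independent of $(\Delta^*,W^*)$ and uniform on at most $\lambda$ values. Using (3),

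$$
\mathbb EG\ge\frac{\sqrt\nu\,\mathbb EW^*}{\lambda}-O(\lambda\sqrt\nu B)\ge w\,\mathbb ER_{k-1}-O(\lambda\sqrt\nu B).
$$

Equivalently,

$$
\mathbb ER_k\le(1-w)\,\mathbb ER_{k-1}+O(\lambda\sqrt\nu B). \tag{4}
$$

An inactive layer also satisfies (4), because there $R_k=R_{k-1}\le T\le\sqrt\nu B$.

Multiply (4) by $\rho_k$ and use $\nu\le2\lambda/\rho_{k-1}\le4\lambda/\rho_k$. This gives

$$
\rho_k\,\mathbb ER_k\le\rho_{k-1}\,\mathbb ER_{k-1}+O\big(\lambda^{3/2}\sqrt{\rho_k}\,B\big).
$$

Now $\rho_0R_0\le(1-w)^LT\le1$ and $\sum_k\sqrt{\rho_k}\le\sqrt{L+1}$. So each term $\rho_k\mathbb ER_k$ is at most $O(\lambda^{3/2}\sqrt L\,B)$. Summing the $L+1$ terms bounds $R(a)$ by $O(\lambda^{3/2}L^{3/2}B)=O(\lambda^{12}B)$. ∎

**Corollary 1.** *With $M=1$, HLC uses $O(\lambda^9)$ words and has expected shifting regret $O(\lambda^{12}\sqrt{VKT})$ for all $V$ simultaneously.*

*Proof.* If $F_1(a)\le V$, then $\Psi(a)+KF_1(a)\le2KV$. ∎

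## V. A Matching Lower Bound

We now show that no policy improves on (1), whatever the fault curve and the memory size.

**Theorem 2.** *For every benchmark $a$ and every policy using $S$ bits, there are a reward sequence and a benchmark $a'\preceq a$ with*

$$
R(a')=\Omega\Big(\min\Big\{T,\ \sqrt{T\big(\Psi(a)+KF_{2S+2}(a)\big)}\Big\}\Big).
$$

The first term follows from the classic lower bound. For the second, we hide the benchmark behind a random permutation of the arms and take a union bound over memory states.

*Proof.* It suffices to treat the two terms separately. Let $n$ be the number of distinct arms in $a$.

*The term $\Psi(a)$.* By [2, Theorem 5.1], for $j\ge2$ arms and $\tau$ rounds there is a reward distribution under which every policy has expected weak regret at least $\frac1{20}\min\{\tau,\sqrt{j\tau}\}$. Concatenate $V\le T$ independent copies with $\tau=\lfloor T/V\rfloor$, and set all other rewards to zero. Some realization then forces regret $\Omega(\min\{T,\sqrt{jVT}\})$ against a benchmark $a'$ with at most $V$ segments and at most $j$ arms. We apply this in two ways.

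- Take $(j,V)=(K,n)$. Every $F_c(a')$ is at most $n$, so $a'\preceq a$. This covers $Kn$, and hence $cF_c(a)$ for $n\le c\le K$.
- For $c<n$, take $j=\max\{c,2\}$ and $V=F_c(a)$. If $c'\le c$, then $F_{c'}(a')\le V\le F_{c'}(a)$. If $c'>c$, then $F_{c'}(a')\le j\le n\le F_{c'}(a)$. So $a'\preceq a$, and this covers $cF_c(a)$.

*The term $KF_c(a)$ with $c=2S+2$.* If $c\ge n$ or $K<128$, this term is at most $128\Psi(a)$. We therefore assume $c<n$ and $K\ge128$. Put $v=S+1<K/2$.

Split $a$ greedily into maximal intervals, called phases, with at most $c$ distinct arms each. Let there be $p+1$ phases. Then $p\ge1$, each of the first $p$ phases has exactly $c$ arms, and

$$
F_c(a)\le c(p+1)\le4vp. \tag{5}
$$

From each of the first $p$ phases, retain $v$ entries with distinct arms. Stretch each retained entry into a segment of $\tau=\lfloor T/(vp)\rfloor\ge1$ rounds, and rename the arms by a uniformly random permutation. In any leftover rounds, repeat the last arm and set all rewards to zero. The resulting benchmark satisfies $a'\preceq a$.

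Within the segments, the rewards are independent Bernoulli variables. The *good* arm $a'_t$ has mean $\frac12+\epsilon$ and the others have mean $\frac12$, where

$$
\epsilon=\tfrac1{128}\min\{1,\sqrt{K/\tau}\}.
$$

A segment is *won* if its good arm is played at least $\tau/2$ times.

Fix a phase, and imagine starting the policy at the beginning of that phase in a prescribed memory state. Condition on the good arms and the history of the earlier segments of this phase. The good arm of the current segment is then uniform on a set of at least $K/2$ arms.

Let $Q_i$ be the number of plays of arm $i$ in the segment. Write $\mathbb E_i$ for expectation when $i$ is good, and $\mathbb E_0$ when all means equal $\frac12$. The divergence from $\mathrm{Bernoulli}(\frac12)$ to $\mathrm{Bernoulli}(\frac12+\epsilon)$ is at most $4\epsilon^2$. The chain rule and Pinsker's inequality give

$$
\mathbb E_iQ_i\le\mathbb E_0Q_i+\tau\sqrt{2\epsilon^2\,\mathbb E_0Q_i}.
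$$

Averaging over the good arm bounds its expected number of plays by $\tau(2/K+2\epsilon\sqrt{\tau/K})\le\tau/32$. So the conditional probability of winning the segment is at most $1/16$. It follows that at least $v/2$ segments of the phase are won with probability at most $2^v16^{-v/2}=2^{-v}$.

Now run all $2^S$ starting states with the same rewards and the same fresh random numbers. With probability at least $1-2^{S-v}=\frac12$, none of them wins $v/2$ segments. This includes the actual starting state, however it depends on the permutation.

Each phase therefore contains, in expectation, at least $v\tau/8$ plays of arms that are not good. The expected regret is at least $\epsilon pv\tau/8\ge\epsilon T/16$. By (5), $K/\tau\ge KF_c(a)/(4T)$, which gives the claimed order. Some realization of the permutation and the rewards attains this average. ∎

**Corollary 2.** *Consider benchmarks with at most $V$ segments and at most $n$ arms, where $n\le K$ and $n\le V\le T$. With $O(n\lambda^9)$ words, HLC has regret $\tilde O(\sqrt{nT(V+K)})$. Every policy with at most $n/4-1$ bits has worst-case regret $\Omega(\min\{T,\sqrt{VKT}\})$.*

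*Proof.* These benchmarks have $F_n\le n$ and $\Psi\le n\max\{V,K\}$, so Theorem 1 gives the upper bound.

For the lower bound, let $a$ have $V$ segments that cycle through $n$ arms. With cache size $c=2S+2\le n/2$, each full cycle causes at least $n/2$ faults, so $F_c(a)\ge V/4$. Every $a'\preceq a$ has at most $V$ segments and $n$ arms. Now apply Theorem 2. ∎

## VI. Conclusions and Discussions

We characterized the tradeoff between regret and memory against an oblivious adversary in terms of the fault curve of the benchmark. Up to logarithmic factors, additional memory lowers the regret only by lowering the number of page faults. One policy attains this tradeoff for all benchmarks without knowing their structure.

The logarithmic factors and constants are large, so HLC as stated is not a practical policy. Reducing them is the first open problem. A second is to extend the guarantee from expected regret to regret with high probability. A third is to find the analogue of (1) under full information, where memory also limits how many arms can be monitored at once.

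## Appendix A: Proof of Lemma 1

**Part (i).** The table of a block $J$ is stored for at most $|J|$ epochs, and its counts sum to at most the number of hits in $J$. Each hit lies in at most $\lambda$ blocks. Along every run, the request probabilities in step 2 of Algorithm 1 thus sum to at most $\Lambda\lambda Y=1024\lambda^3Y$. Those in step 3 sum to at most $(\sqrt{KN}+Y)/2$. Taking expectations proves (i).

**Part (ii).** Write $Z=|\mathcal Z|$ and $F=F_M(z)$, and call the epochs of $\mathcal Z$ *targets*. Since $Z\le N$, (2) implies $g_1=\sqrt{KN}$. We show that if few tests are made, then $g_s$ is likely to double more often than its range permits.

*Step 1: Sessions.* Take $F$ intervals that realize $F_M(z)$, with equally labeled intervals disjoint. They partition the targets into at most $F$ *sessions*: the session of an interval consists of the targets in it that carry its label. A session *crosses* a boundary between two epochs if it has targets on both sides. At most $M$ sessions cross any boundary, and their labels are distinct.

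*Step 2: Older scouts are unaffected by younger ones.* Give each potential scout a private array $U=(U_{s,\ell})$ of independent uniform variables. If the scout has count $y$ in a stored table of $2^\ell$ epochs, this entry makes a request in epoch $s$ exactly when $U_{s,\ell}\le\Lambda y/2^\ell$. At most one table of each length is stored, so this implements Algorithm 1.

Let $\mathcal F_s$ be generated by the birth draws, arms and entire arrays of the potential scouts of epochs before $s$. Both the choice among requests and the pruning rule give precedence to older scouts. By induction on time, the tests and table entries of a scout do not depend on younger scouts. Thus $\mathcal F_s$ determines $g_s$ and the whole future of every scout born before $s$.

*Step 3: Chains of hits.* Fix a set $\mathcal P$ of epochs and an array $U$, and put $\theta_\ell=2^{\ell/2}/(32\lambda)$. We thin out the targets, starting from $\mathcal G_0=\mathcal Z\setminus\mathcal P$. For $0\le\ell<\log_2N$, obtain $\mathcal G_{\ell+1}$ from $\mathcal G_\ell$ as follows. For each session and each block $J$ of $2^\ell$ epochs, apply two deletions, in this order, to the surviving targets of the session in $J$.

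- **(a)** If the session crosses the right boundary of $J$, delete the last $\lfloor\theta_\ell+|\mathcal P\cap J|/M\rfloor$ of them, or all if there are fewer.
- **(b)** If the session crosses the left boundary of $J$, delete those that precede the first survivor $s$ with $U_{s,\ell}\le1/\theta_\ell$, or all if there is no such survivor.

Let $\mathcal G(\mathcal P,U)$ be the final set.

We count the deletions for fixed $\mathcal P$ and random $U$. The survivors to which (b) is applied depend only on the variables $U_{s,\ell'}$ with $\ell'<\ell$. So each application of (b) deletes at most $\theta_\ell$ targets in expectation. By Step 1 and (2), the expected number deleted at level $\ell$ is at most

$$
|\mathcal P|+2\theta_\ell\sum_{|J|=2^\ell}n_{\mathcal Z}(J)\le|\mathcal P|+\frac Z{8\lambda}.
$$

There are at most $\lambda-1$ levels. Including the initial deletion,

$$
\mathbb E_U|\mathcal G(\mathcal P,U)|\ge\tfrac78Z-\lambda|\mathcal P|. \tag{6}
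$$

**Claim.** *Fix a session. Let $f$ be a scout whose arm is the label of the session and whose array is $U$. Suppose that all tests by older scouts occur in $\mathcal P$. If $f$ scores a hit at a target $s\in\mathcal G(\mathcal P,U)$ of the session, then it scores a hit at every later target of the session in $\mathcal G(\mathcal P,U)$.*

To prove this, restrict all the sets $\mathcal G_\ell$ to the session. We show the following by induction on $\ell$. If $f$ hits at $s\in\mathcal G_\ell$, and $J\ni s$ is the block of $2^\ell$ epochs, then:

1. $f$ hits at every element of $\mathcal G_\ell\cap J\cap[s,N]$.
2. If the session crosses the right boundary of $J$, the count of $f$ for $J$ before pruning is at least $|\mathcal G_\ell\cap J\cap[s,N]|$.

Both statements are clear for $\ell=0$. Assume them for $\ell$.

Suppose that, in statement 2, $s$ also belongs to $\mathcal G_{\ell+1}$. Since $s$ survived (a), the count of $f$ exceeds $\theta_\ell+|\mathcal P\cap J|/M$. The counts of older scouts total at most $|\mathcal P\cap J|$. Hence, in this situation,

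$$
f\text{ is kept in }\mathcal T_J,\text{ with count at least }\max\{\theta_\ell,\ |\mathcal G_\ell\cap J\cap[s,N]|\}. \tag{7}
$$

Now let $f$ hit at $s\in\mathcal G_{\ell+1}$. Let $J_0$ and $J_1$ be the left and right halves of the block of $2^{\ell+1}$ epochs that contains $s$.

If $s\in J_1$, both statements follow from the induction hypothesis and (7).

If $s\in J_0$, the induction hypothesis supplies the required hits in $J_0$. Nothing more is needed unless the session crosses the boundary between $J_0$ and $J_1$. In that case (7) applies to $J_0$, and $\mathcal T_{J_0}$ is stored throughout $J_1$. If $\mathcal G_{\ell+1}\cap J_1$ is empty, both statements follow. Otherwise, by (b), its first element $s'$ satisfies

$$
U_{s',\ell}\le1/\theta_\ell=\Lambda\theta_\ell/2^\ell .
$$

So $f$ requests a test in epoch $s'$. No older scout does, because $s'\notin\mathcal P$. Therefore $f$ is served and hits at $s'$. Apply the induction hypothesis to $s'$ and, if the session crosses the right boundary of $J_1$, apply (7) as well. Adding the counts for $J_0$ and $J_1$ completes the induction. The case $\ell=\log_2N$ is the Claim.

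*Step 4: Doubling.* Divide the targets into $16\lambda$ consecutive groups, called *periods*, with at most $Z/(8\lambda)$ targets each. Put $\eta=Z/(128\lambda F)$.

For a target $s$, let $I_s$ indicate that a scout with arm $z(s)$ is born in epoch $s$ and scores at least $\eta$ hits by the last target of that period. By Step 2, $I_s$ is $\mathcal F_{s+1}$-measurable, and

$$
p_s:=\Pr(I_s=1\mid\mathcal F_s)=\frac{g_s\,q_s}{2NK}.
$$

Here $q_s$ is the probability over its own array, given $\mathcal F_s$, that such a scout would score these hits.

Consider any run with $P\le Z/(16\lambda)$. Let $\mathcal P$ be its set of tested epochs, and hold this set fixed. For an independent array $U$, obtain $\mathcal G'$ from $\mathcal G(\mathcal P,U)$ by deleting the last $\lfloor\eta\rfloor$ survivors of each session in each period. This deletes at most $16\lambda F\eta=Z/8$ targets.

For every $s$, the scouts born before $s$ in this run test only within $\mathcal P$. By Step 2, they would behave identically whatever scout were born at $s$. If $s\in\mathcal G'$, a scout born at $s$ with arm $z(s)$ and array $U$ would be served and would hit at $s$. By the Claim, it would score more than $\eta$ hits within the period. Hence $q_s\ge\Pr_U(s\in\mathcal G')$. By (6), every such run satisfies

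$$
\sum_{s\in\mathcal Z}q_s\ge\tfrac78Z-\tfrac1{16}Z-\tfrac18Z\ge\tfrac58Z .
$$

Call a period *good* if its values $q_s$ sum to at least $Z/(64\lambda)$. The other periods contribute at most $Z/4$ in total, and no period contributes more than $Z/(8\lambda)$. So every such run has at least $3\lambda$ good periods.

Since $\mathbb E[e^{p_s/2-I_s}\mid\mathcal F_s]\le1$, Markov's inequality and a union bound show that, with probability at least $1-16\lambda e^{-4\lambda}\ge\frac12$, every period satisfies

$$
\sum I_s\ge\tfrac12\sum p_s-4\lambda. \tag{8}
$$

Consider a good period, and let $g\ge\sqrt{KN}$ be the value of $g_s$ at its first target. By (2),

$$
\tfrac14\sum p_s\ge\frac{gZ}{512\lambda KN}\ge\max\Big\{4\lambda,\ \frac g\eta\Big\}.
$$

Under (8), the period has $\sum I_s\ge g/\eta$. At least $g$ hits then occur between its first and last targets, so $g_s$ doubles.

However, $1\le g_s\le2N\le2^\lambda$ throughout, including after the last epoch. Thus $3\lambda$ doublings are impossible, and (8) implies $P>Z/(16\lambda)$. This proves $\mathbb EP\ge Z/(32\lambda)$. ∎

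## Appendix B: Proof of Lemma 2

Write $\rho=\rho_{k-1}$. For each arm $i$, the variables $x_t(i)-d_t(i)$ are martingale differences, bounded by $2/\rho$ and with conditional variance at most $2/\rho$. Freedman's inequality [20] states that a martingale with increments bounded by $\beta$ and total conditional variance at most $\sigma^2$ deviates by $y$ or more with probability at most $2\exp(-y^2/(2\sigma^2+2\beta y/3))$. Since $\nu\rho\ge\lambda$, the bound

$$
\Big|\sum_{t\in J}\big(x_t(i)-d_t(i)\big)\Big|\le8\sqrt{\nu|J|} \tag{9}
$$

fails with probability at most $2e^{-4\lambda}$ for each block $J$ of at least $\nu$ rounds. There are at most $2KT$ pairs $(i,J)$. Assume that (9) holds for all of them. Then the sum of $x_t(i)$ over any step has absolute value at most $9\nu$.

An epoch has $\sqrt m$ marks in expectation. By the Chernoff bound, it has more than $6\lambda\sqrt m$ marks with probability at most $2^{-6\lambda}$. Assume that no epoch does. Every trial has profit at least $-9\nu$, and a trial that scores a hit has profit at least $\kappa u$. Since $9\nu\cdot6\lambda\sqrt m=54\lambda u$, part (i) follows.

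For part (ii), condition on all of $\mathcal H$ except the marks of layer $k$, and fix a pair $(i,s)$ satisfying the hypothesis. Let $X_j$ be the sum of $x_t(i)$ over the first $j$ steps of epoch $s$. By (9), $X_m\ge(2\kappa-8)u$.

For each integer $y$ with $0\le9\nu y\le X_m-\kappa u$, let $j(y)$ be the last index with $X_{j(y)}\le9\nu y$. Then $j(y)<m$ and $X_{j(y)}>9\nu(y-1)$, so these indices are distinct. Their number is at least $(\kappa-8)\sqrt m/9\ge6\lambda\sqrt m$. Except with probability $e^{-6\lambda}$, one of the steps $j(y)+1$ is marked.

Unless a hit has already occurred, a trial with nonnegative profit is running at the start of that step. All later partial sums exceed $X_{j(y)}$, and $X_m-X_{j(y)}\ge\kappa u$. The trial therefore never stops with negative profit, and it scores a hit.

The total failure probability is at most $4KTe^{-4\lambda}+T2^{-6\lambda}+KTe^{-6\lambda}=O(T^{-2})$. ∎

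## Appendix C: Proof of Lemma 3

For a block $J$ of rounds, let $n(J)$ be the number of distinct benchmark arms in $J$, and let $A(J)=\sum_{t\in J}d_t(a_t)$. Thus $A([1,T])=R_{k-1}$. Call $J$ *mixed* if $n(J)\ge2$. Call it *rich* if $n(J)=1$ and $A(J)\ge2\kappa\sqrt{\nu|J|}$.

We first bound the mixed blocks of one fixed length. Suppose $2c\le n(J)<4c$, with $c$ a power of two. In an interval system realizing $F_c(a)$, at least $n(J)-c$ intervals begin inside $J$. Moreover, $n(J)^2\le8c(n(J)-c)$. The sum of $n(J)^2$ over these blocks is therefore at most $8cF_c(a)\le8\Psi(a)$. There are at most $\lambda$ values of $c$. By the Cauchy–Schwarz inequality, for each fixed length,

$$
\sum_{J\text{ mixed}}n(J)\sqrt{|J|}\le\sqrt{8\lambda T\Psi(a)}\le3\lambda B. \tag{10}
$$

Let $\mathcal D$ be the family of blocks $J$ with $|J|\ge\nu$ such that every block containing $J$, including $J$ itself, is mixed or rich. For each power of two $\Delta\in[\nu,T]$, multiply the number of rich blocks of length $\Delta$ in $\mathcal D$ by $\sqrt\Delta$. Let $W$ be the largest of these products, attained at $\Delta^*$.

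If $[1,T]\notin\mathcal D$, then $R_{k-1}<2\kappa\sqrt{\nu T}$. Otherwise $[1,T]$ is partitioned into blocks of two kinds:

- members of $\mathcal D$ of length $\nu$, which have $A(J)\le\nu$;
- blocks of length at least $\nu$ that lie outside $\mathcal D$ and are halves of members of $\mathcal D$, which have $A(J)<2\kappa\sqrt{\nu|J|}$.

There are at most $\lambda$ lengths, so in either case (10) yields

$$
R_{k-1}\le2\kappa\sqrt{\nu T}+4\kappa\sqrt\nu\sum_{J\in\mathcal D}\sqrt{|J|}
\le4\kappa\lambda\sqrt\nu\,(W+4\lambda B).
$$

Set $W^*=W$ if $W\ge2^{11}\lambda^2B$, and $W^*=0$ otherwise. Then (3) holds.

Suppose $W^*>0$. Let $\mathcal Z$ consist of the rich blocks of length $\Delta^*$ in $\mathcal D$, viewed as epochs and labeled by their benchmark arms. Then $|\mathcal Z|=W/\sqrt{\Delta^*}$, and richness gives the required sum of $d_t$ over each epoch.

It remains to check (2). The labels form a subsequence of $a$, so $F_M(z)\le F_M(a)$. With $N=T/\Delta^*$, the first condition follows from $W\ge2^{11}\lambda^2B$.

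For the second condition, every block that contains a member of $\mathcal Z$ belongs to $\mathcal D$. It is either mixed, or rich and has a single label. By the maximality of $W$ and (10), the blocks of $2^\ell$ epochs satisfy

$$
2^{\ell/2}\sum_J n_{\mathcal Z}(J)\le\frac{W+3\lambda B}{\sqrt{\Delta^*}}\le2|\mathcal Z|.
$$

Hence $\mathcal Z$ is admissible. ∎
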